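# Dry spells and sharp mixing exponents for the stable sums estimator of high return levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable sums method of Buriticá and Naveau estimates high return levels by fitting a totally skewed 1-stable law to block sums of $\alpha$-th powers of a time series with tail index $\alpha$. It is designed to be insensitive to clusters of large values. We ask whether it is also insensitive to long runs of small values, such as dry spells. We consider stationary strongly mixing series with a Pareto-type tail whose block sums have the usual 1-stable limit. The tail index is estimated with error $o_P(1/\log^2 n)$, and the return period is long compared with the blocks and at most polynomial in the sample size $n$. We obtain the first-order error of the estimator in closed form. It depends only on the lowest block sums and is never an underestimation. If the mixing coefficients are $O(h^{-\kappa})$ with $\kappa\ge1$, the estimator is consistent whenever the length and the number of blocks diverge. If $\kappa<1$, the worst limiting ratio of estimated to true return level is exactly $\kappa^{-1/\alpha}$, and a model without clusters of extremes attains it. Under any polynomial mixing rate, the likelihood ratio test built into the method detects this bias, and discarding a vanishing fraction of the lowest blocks removes it. If $\kappa>2$ and the tail index is estimated accurately enough, the fitted scale is asymptotically normal around a deterministic centering, with a variance free of the temporal dependence. This can fail for every $\kappa<2$.

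## 1. Introduction

Heavy rainfall tends to be recorded on consecutive days. Estimators of high return levels based on block maxima or threshold exceedances usually correct for this by declustering or by estimating an extremal index. Buriticá and Naveau [5] proposed to avoid the correction. They raise the observations to the power $\alpha$, sum them over disjoint blocks, and fit a stable law with index one and skewness one by maximum likelihood. Return levels are read from the fitted quantiles. The method rests on the fact that, for this power, clusters leave the scale of the limit law unchanged.

A block sum records the dry days as well as the storms. Our goal is to decide whether long dry spells can bias the estimated level of extreme rainfall. They can, and we determine by how much. In doing so we give what appears to be the first large-sample theory for this estimator.

We work with Pareto-type tails, assume the stable limit of the block sums, and require accurate inputs; see Sections 3.2 and 3.3. For $n$ observations, blocks of length $b$ and mixing coefficients $O(h^{-\kappa})$, the picture is as follows. Normality refers to the fitted scale, around a deterministic centering, and needs the extra accuracy of the tail index stated in Theorem 5.4.

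| Mixing exponent | Any $b\to\infty$ with $n/b\to\infty$ | If also $b\ge n^{1/(1+\kappa)+\epsilon}$ |
|---|---|---|
| $0<\kappa<1$ | level too high by a factor up to $\kappa^{-1/\alpha}$ | consistent, normal |
| $1\le\kappa<2$ | consistent, normality can fail | consistent, normal |
| $\kappa>2$ | consistent, normal | consistent, normal |

Section 2 explains the mechanism and reviews earlier work. Section 3 describes the algorithm and our assumptions, and Section 4 introduces a model with dry spells. The theorems are stated in Section 5. Section 6 lists what remains open. All proofs are in the Appendix.

### 1.1. Motivation

The case study in [5] keeps the dry days in the sample, and the method is justified there by a limit theorem for one block. Such a theorem ignores events of vanishing probability, but the likelihood does not. The fitted density has a doubly exponential left tail, so a few blocks with very little rain may outweigh all the others. The anti-clustering and small-values conditions of [5] do not exclude such blocks.

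## 2. Asymptotics of the stable fit

Let $(\mathbf X_t)_{t\in\mathbb Z}$ be a stationary series in $\mathbb R^d$, endowed with the supremum norm. From $n$ observations we form $k=\lfloor n/b\rfloor$ block sums
$$S_{i,b}(p)=\sum_{t=(i-1)b+1}^{ib}|\mathbf X_t|^p,\qquad i=1,\dots,k.$$
If $\mathbb P(|\mathbf X_0|>x)\sim Cx^{-\alpha}$ and the dependence is weak, then $S_{i,b}(\alpha)/(Cb)$ is close in law to $\xi+\ell_b$. Here $\xi$ is a fixed 1-stable variable and $\ell_b\sim\log b$. The fitted scale therefore estimates $Cb$.

The following heuristic predicts our results. After centering, a completely dry block sits at $-\ell_b$. Under a fit with relative scale $\sigma$, it costs about $e^{\ell_b/\sigma}\approx b^{1/\sigma}$ in log-likelihood. Mixing at rate $h^{-\kappa}$ allows a fraction $b^{-\kappa}$ of the blocks to be dry. Their average cost $b^{1/\sigma-\kappa}$ explodes for $\sigma<1/\kappa$ and vanishes for $\sigma>1/\kappa$. The fitted scale should thus be $\max(1,1/\kappa)$. At $\sigma=1$ the second moment of the cost is about $b^{2-\kappa}$, which points to a second threshold at $\kappa=2$.

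Stable limits for dependent regularly varying series are proved in [8, 1, 2]. The special role of the power $\alpha$ was identified in [4], and [5, Theorem 6.1] states the 1-stable limit for $\alpha$-power sums. We take this limit as a hypothesis. The likelihood theory of DuMouchel [10] and Matsui [15] concerns independent, exactly stable observations. It does not cover block sums, and [15] excludes totally skewed laws.

The closest results concern likelihood fits to block maxima: see Dombry [9] for independent data, and Bücher and Segers [3] and Carl, Padoan and Rizzelli [6] for time series. The theorem in [3] also gives an inverse Fisher information as asymptotic variance. It assumes long blocks, as in the last column of our table, and postulates bounds on negative moments of the block maxima. We derive the corresponding bounds from the limit law and the mixing rate alone, treat all block lengths, and identify the limit when the bounds fail.

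## 3. Algorithm

### 3.1. Preliminaries

Let $\xi$ have the Landau law [14], defined by $\mathbb E e^{-s\xi}=s^s$ for $s>0$. Its density $f$ is smooth and positive on $\mathbb R$, and its distribution function $F$ satisfies $1-F(x)\sim1/x$. The laws of $\mu+\sigma\xi$, for $\mu\in\mathbb R$ and $\sigma>0$, are the stable laws with index $a=1$ and skewness $\beta=1$; see [16]. Chernoff's bound gives
$$F(-x)\le\exp(-e^{x-1})\le e^{-x}.\tag{1}$$
Let $I$ be the Fisher information matrix for $(\mu,\sigma)$ at $(0,1)$, and set $v=(I^{-1})_{22}$.

### 3.2. Model assumptions

Let $(\alpha_h)$ be the strong mixing coefficients of $(\mathbf X_t)$, and fix a coordinate $j$.

**RV.** As $x\to\infty$, $\mathbb P(|\mathbf X_0|>x)\sim Cx^{-\alpha}$ and $\mathbb P(X_0(j)>x)\sim m(j)Cx^{-\alpha}$, where $\alpha,C,m(j)>0$.

**ST.** There are real numbers $\ell_b$ such that the variables $W_{i,b}=S_{i,b}(\alpha)/(Cb)-\ell_b$ satisfy $W_{1,b}\xrightarrow{d}\xi$ as $b\to\infty$.

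**SM.** $\alpha_h\to0$. We write **SM**$(\kappa)$ if $\alpha_h=O(h^{-\kappa})$, where $\kappa>0$.

Condition **ST** says that the block sums have the same limit as for independent observations, up to a shift. This is the premise of the method. Under **RV**, the $T$-return level $z_T(j)=\inf\{z:\mathbb P(X_0(j)>z)\le1/T\}$ is equivalent to $(Cm(j)T)^{1/\alpha}$.

### 3.3. Inputs and estimator

The inputs are a block length $b=b_n$, a return period $T=T_n$, both deterministic, and estimators $\hat\alpha$ and $\hat m(j)$.

**IN.** As $n\to\infty$, we have $b\to\infty$, $k\to\infty$, $T/(b\log b)\to\infty$ and $\log T=O(\log n)$. In probability, $(\hat\alpha-\alpha)\log^2n\to0$ and $\hat m(j)\to m(j)$.

Algorithm 1 of [5] proceeds as follows.

1. Find $(\hat\mu,\hat\sigma)$ maximizing $\prod_{i=1}^k\sigma^{-1}f\big((S_{i,b}(\hat\alpha)-\mu)/\sigma\big)$.
2. Test $a=1$ against stable laws with $\beta=1$ and free index, using twice the log-likelihood ratio, $\mathrm{LR}_n$.
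3. If the test accepts, return
$$\hat z_T(j)=\Big(\hat\mu+\hat\sigma F^{-1}\big((1-1/(T\hat m(j)))^b\big)\Big)^{1/\hat\alpha}.\tag{2}$$

We define $\hat z_T(j)$ by (2) whatever the outcome of the test, and we put $\hat C=\hat\sigma/b$. The range of indices in step 2 may be any set that contains an interval $[1,1+\delta]$ with $\delta>0$.

## 4. Case study of a model with dry spells

Fix $\alpha,\kappa>0$. Let $(U_t)$ and $(D_s)$ be independent i.i.d. sequences, with $D_s$ integer valued and
$$\mathbb P(U_t>x)=x^{-\alpha}\quad(x\ge1),\qquad \mathbb P(D_s\ge h)=(1+h)^{-1-\kappa}\quad(h=0,1,\dots).$$
A dry spell of duration $D_s$ starts on day $s$. Day $t$ is *dry* if $s\le t<s+D_s$ for some $s$, and *wet* otherwise. This is the usual infinite-server construction of long memory [7]. The **dry spell model** is
$$X_t=U_t\,\mathbf 1(t\text{ is wet}).$$

**Proposition 4.1.** *The dry spell model satisfies **RV**, **ST** and **SM**$(\kappa)$, with $C=\prod_{h\ge1}(1-(1+h)^{-1-\kappa})$. Its extremes are asymptotically independent, and it satisfies the conditions **AC**, **CS** and **MX** of [5, Theorem 6.1].*

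Take $\alpha=4$, as in the simulations of [5], and $\kappa=1/2$. By Theorem 5.2 below, if $b=o(n^{2/3})$, the estimate is asymptotically too high by the factor $2^{1/4}\approx1.19$. It is then the level for twice the requested return period. The model is a test case, and we make no claim that observed rainfall has such persistent dry spells.

## 5. Asymptotic theory

Let $W_{(1)}\le\dots\le W_{(k)}$ be the ordered values of $W_{1,b},\dots,W_{k,b}$, and define
$$\Lambda_n=\max_{1\le i\le k/2}\frac{-W_{(i)}}{\log(k/i)}.$$
This statistic compares the lowest block sums with an exponential tail. It determines the first-order error, with no assumption on the mixing rate.

**Theorem 5.1.** *Assume **RV**, **ST**, **SM** and **IN**. With probability tending to one the likelihood has a maximizer, and for any choice of maximizer*
$$\frac{\hat C}{C}=\max(1,\Lambda_n)\,(1+o_P(1)),\qquad \frac{\hat z_T(j)}{z_T(j)}=\max(1,\Lambda_n)^{1/\alpha}\,(1+o_P(1)).$$

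We call the estimator *consistent* if both ratios tend to one in probability. This happens if and only if $\Lambda_n\le1+o_P(1)$. We say that the blocks are *long* if $b\ge n^{1/(1+\kappa)+\epsilon}$ for some $\epsilon>0$.

**Theorem 5.2.** *Assume **RV**, **ST**, **SM**$(\kappa)$ and **IN**.*

*(a) We have $1-o_P(1)\le\hat C/C\le\max(1,1/\kappa)+o_P(1)$. In particular, the estimator is consistent if $\kappa\ge1$.*

*(b) If the blocks are long, the estimator is consistent.*

*(c) If the $\lceil k/\log b\rceil$ lowest block sums are discarded before step 1, the estimator is consistent.*

*(d) In the dry spell model with $\kappa<1$ and $b=o(n^{1/(1+\kappa)})$, in probability,*
$$\hat C/C\to1/\kappa,\qquad \hat z_T(j)/z_T(j)\to\kappa^{-1/\alpha}.$$

**Theorem 5.3.** *Assume **RV**, **ST**, **IN** and **SM**$(\kappa)$ for some $\kappa>0$. For every $\epsilon>0$ there is $c>0$ such that*
$$\mathbb P\big(|\hat C/C-1|>\epsilon,\ \mathrm{LR}_n\le ck\big)\to0.$$

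**Theorem 5.4.** *Assume **RV**, **ST**, **SM**$(\kappa)$, **IN** and $\sqrt k\,(\hat\alpha-\alpha)\log^2n\to0$ in probability.*

*(a) If $\kappa>2$, or if the blocks are long, there are constants $C_b\to C$ such that*
$$\sqrt k\,(\hat C/C_b-1)\xrightarrow{d}\mathcal N(0,v).$$

*(b) In the setting of (a), suppose that $\sup_x|\mathbb P(W_{1,b}\le x)-F(x)|=O(b^{-\tau})$ with $0<\tau\le1$, and that $k\le b^{2\tau-\epsilon}$ for some $\epsilon>0$. Then one may take $C_b=C$.*

*(c) In the dry spell model with $1<\kappa<2$, $\hat\alpha=\alpha$ and $b=\lfloor n^{1/(1+\kappa)}\rfloor$, there is no deterministic sequence $(c_n)$ for which $\sqrt k\,(\hat C-c_n)$ is tight.*

**Remark 5.5.** Parts (a) and (d) of Theorem 5.2 show that the threshold $\kappa=1$ and the factor $1/\kappa$ are sharp. Parts (b) and (d) show the same for the exponent $1/(1+\kappa)$ of the block length. The trimming in (c) does not require knowledge of $\kappa$.

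**Remark 5.6.** Step 2 was introduced in [5] as a heuristic for selecting $\hat\alpha$ and $b$. By Theorem 5.3, with any fixed critical value, the probability of returning a level with relative error above $\epsilon$ tends to zero. In the setting of Theorem 5.2(d), the test rejects with probability tending to one, although the limit of the block sums is exactly 1-stable.

**Remark 5.7.** In the setting of Theorem 5.4(b), suppose that $\hat m(j)-m(j)$, $b\log T/T$ and $z_T(j)^\alpha/(Cm(j)T)-1$ are all $o_P(k^{-1/2})$. Then formula (8) below gives
$$\sqrt k\,\log\big(\hat z_T(j)/z_T(j)\big)\xrightarrow{d}\mathcal N(0,v/\alpha^2).$$
The constant $v$ is the Cramér–Rao bound for independent draws from the fitted family, which is the model that the parametric bootstrap of [5] samples. No correction for temporal dependence is needed.

## 6. Conclusions

Once the stable limit holds, the first-order error of the stable sums method comes entirely from the lowest blocks. They inflate the estimate by an explicit factor, the likelihood ratio test reacts to the inflation, and light trimming removes it under polynomial mixing.

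Several points remain open. We have not settled normality at $\kappa=2$ for short blocks. We have not derived the null distribution of $\mathrm{LR}_n$, so Theorem 5.3 says nothing about how often the test accepts. Data-driven block lengths are not covered, nor is the regime where the error of $\hat\alpha$ contributes to the limit law.

## Appendix. Proofs

The letters $c$ and $K$ denote positive constants that may change from line to line. We write $w^\pm$ for positive and negative parts, $\rho=-\log f$, $Z_t=|\mathbf X_t|^\alpha$ and $W_i=W_{i,b}$.

We use two standard facts [12, Chapter 17]. Bounded variables $Y,Y'$ that depend on stretches of the series at distance $h$ satisfy $|\mathrm{Cov}(Y,Y')|\le4\|Y\|_\infty\|Y'\|_\infty\alpha_h$. Consequently, the characteristic function of a sum of $r$ variables with such gaps differs from the product of their characteristic functions by at most $16r\alpha_h$.

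### A.1. The limit density

For $1<a\le3/2$ put $\phi_a(z)=(z^a-z)/(a-1)$, and put $\phi_1(z)=z\log z$. Let $f_a$ be the density of the variable $\xi_a$ with $\mathbb Ee^{-z\xi_a}=e^{\phi_a(z)}$. This variable is stable with index $a$ and skewness one, and $f_1=f$. The tail asymptotics for fixed $a$ are classical [16]. We give a proof because we need derivatives and uniformity in $a$.

**Lemma A.1.**

*(i) As $w\to-\infty$, $\ \rho(w)\sim-\rho'(w)\sim\rho''(w)\sim e^{-w-1}$.*

*(ii) As $w\to+\infty$, $\ f^{(\nu)}(w)=(-1)^\nu(\nu+1)!\,w^{-2-\nu}\big(1+O(w^{-1}\log w)\big)$ for $\nu=0,1,2$.*

*(iii) As $a\downarrow1$, $f_a\to f$ uniformly. For all $a>1$ close to one and all $x\ge0$,*
$$-\log f_a(x)\le K+(1+a)\log(1+x),\qquad -\log f_a(-x)\le K+(1+(a-1)x)^{a/(a-1)}.$$

*Proof.* For $w\le-1$, let $s\ge1$ solve $\phi_a'(s)=-w$, and put $t=s^a$. Then $\phi_a(s)+sw=-t$. Laplace inversion along $z=s(1+iy)$ gives
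$$f_a^{(\nu)}(w)=\frac{s^{\nu+1}e^{-t}}{2\pi}\int_{\mathbb R}(1+iy)^\nu e^{t\chi_a(y)}\,dy,$$
where $\chi_a(0)=\chi_a'(0)=0$ and $\chi_a''(y)=-a(1+iy)^{a-2}$. Since $\mathrm{Re}\,\chi_a''(y)\le-(1+y^2)^{-1}$, we have $\mathrm{Re}\,\chi_a(y)\le-c\min(y^2,|y|)$. By dominated convergence, as $t\to\infty$ and uniformly in $a$,
$$t^{(\nu+1)/2}\int y^\nu e^{t\chi_a(y)}dy-\int u^\nu e^{-au^2/2}du\to0.$$
In particular $f_a(w)\sim se^{-t}/\sqrt{2\pi at}$.

For $a=1$ we have $t=s=e^{-w-1}$. Put $J_\nu=\int y^\nu e^{t\chi_1}/\int e^{t\chi_1}$, so that $J_1=o(s^{-1/2})$ and $J_2\sim1/s$. Then $\rho'=-s(1+iJ_1)$ and $\rho''=s^2(J_2-J_1^2)$, which proves (i).

For $a>1$ and $w=-x$, we have $s\ge\sqrt t$ and $t=((1+(a-1)x)/a)^{a/(a-1)}\ge x$. This gives the second bound of (iii) for large $x$.

Landau's formula [14] reads $f(w)=\pi^{-1}\int_0^\infty e^{-wu}u^{-u}\sin(\pi u)\,du$. Since $\pi^{-1}u^{-u}\sin(\pi u)=u+O(u^2(1+|\log u|))$, differentiation under the integral gives (ii).

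Fourier inversion gives $f_a\to f$ uniformly, so both bounds of (iii) hold on compact sets. Finally, $\xi_a$ has Lévy density $a\,x^{-1-a}/\Gamma(2-a)$ on $(0,\infty)$. Split it into the compound Poisson sum of its jumps above one and an independent remainder. The remainder is tight as $a\downarrow1$. Keeping only the event of exactly one such jump gives $f_a(x)\ge c(1+x)^{-1-a}$ for large $x$. ∎

### A.2. The block sums

Put $\hat W_i=S_{i,b}(\hat\alpha)/(Cb)-\ell_b$ and $p_b(x)=\mathbb P(W_{1,b}\le-x)$. Note that $W_i\ge-\ell_b$.

**Lemma A.2.** *Assume **RV**, **ST**, **SM** and **IN**.*

*(i) The pair $(W_1,W_2)$ converges in law to two independent copies of $\xi$. Moreover, $\ell_b-\ell_{\lfloor b/2\rfloor}\to\log2$ and $\ell_b\sim\log b$.*

*(ii) Let $\varepsilon_n=K|\hat\alpha-\alpha|\log^2n$. With probability tending to one, for all $i\le k$,*
$$|\hat W_i-W_i|\le\varepsilon_n(1+W_i^+),\qquad |\hat W_i^--W_i^-|\le\varepsilon_n.\tag{3}$$

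*(iii) The empirical distribution functions of $(W_i)_{i\le k}$ and $(\hat W_i)_{i\le k}$ converge uniformly to $F$ in probability.*

*Proof.* (i) Removing a fixed number $h$ of terms from the second block changes $W_2$ by $o_P(1)$ and leaves a dependence of at most $\alpha_h$. Letting $h\to\infty$ gives the first claim.

Markov's inequality yields, for $x\ge1$ and $b\ge2$,
$$\mathbb P(S_{1,b}(\alpha)>xb)\le\mathbb E[\min(Z_0,xb)]/x\le K\log(xb)/x.\tag{4}$$
With tightness of $W_1$, this gives $-K\le\ell_b\le K\log b$. For independent copies, $(\xi+\xi')/2$ has the law of $\xi+\log2$. Since $W_{1,2b}+\ell_{2b}=(W_1+W_2)/2+\ell_b$, we get $\ell_{2b}-\ell_b\to\log2$. Similarly, $W_{1,b+1}+\ell_{b+1}=W_1+\ell_b+o_P(1)$ gives $\ell_{b+1}-\ell_b\to0$. The claims on $\ell_b$ follow.

(ii) Put $\epsilon=\hat\alpha/\alpha-1$. With probability tending to one, $\max_{t\le n}Z_t\le n^2$ and $|\epsilon|\log n\le1/2$. In that range $|z^{1+\epsilon}-z|\le K|\epsilon|(1+z)\log n$. Summing over a block and using $\ell_b\le K\log n$ gives the first bound. The second follows from the first when $\varepsilon_n\le1$.

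(iii) At each point, the empirical distribution function of $(W_i)$ has variance at most $3/k+\alpha_b$. The claim follows from **ST**, the continuity of $F$ and (3). ∎

The next lemma turns convergence in law into a tail bound. The proof is an induction on the block length, in the spirit of the moment bounds for mixing sums in [12, Chapter 18].

**Lemma A.3.** *Assume **RV**, **ST** and **SM**$(\kappa)$. For all $\lambda>0$ and $\kappa'<\kappa$ there is $K$ such that, for all $b$ and all $x\ge0$,*
$$p_b(x)\le K(e^{-\lambda x}+b^{-\kappa'}),\qquad \mathbb Ee^{\lambda\min(W_1^-,x)}\le K(1+e^{\lambda x}b^{-\kappa'}).\tag{5}$$
*In particular, $\sup_b\mathbb Ee^{\lambda W_1^-}<\infty$ for $\lambda<\kappa$.*

*Proof.* Let $b\ge4$ and $b'=\lfloor b/4\rfloor$. By Lemma A.2(i), $\frac b{4b'}\ell_b-\ell_{b'}$ is bounded above by a constant $c_0>0$. A block of length $b$ contains four blocks of length $b'$, and the summands are nonnegative. Hence $W_{1,b}\le-x$ implies
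$$\tfrac14\textstyle\sum_{i=1}^4W_{i,b'}\le-y,\qquad y=x-c_0.$$
Assume $y>0$. Then one of the pairs $(W_{1,b'},W_{3,b'})$ and $(W_{2,b'},W_{4,b'})$ has sum at most $-2y$. In that pair, either one term is at most $-3y/2$, or one is at most $-y$ and the other at most $-y/2$. Therefore
$$p_b(x)\le4p_{b'}(3y/2)+4p_{b'}(y)\,p_{b'}(y/2)+4\alpha_{b'}.$$

Fix $\delta\in(0,1)$ and put $\epsilon=4^{-2\lambda/\delta}$. By tightness, there is $x_0>c_0$ such that
$$4e^{\lambda c_0}\big(e^{-\lambda y/2}+\sup_{b'}p_{b'}(y/2)\big)\le\epsilon\qquad\text{for }x\ge x_0.$$
Suppose that $p_{b'}(x)\le Qe^{-\lambda x}+\eta$ for all $x\ge0$. Using the recursion for $x\ge x_0$ and $p_b\le1$ otherwise, we get
$$p_b(x)\le\max(e^{\lambda x_0},\epsilon Q)\,e^{-\lambda x}+8\eta+4\alpha_{b'},\qquad x\ge0.$$

Iterate this $J=\lfloor\delta\log_4b\rfloor$ times, starting from the length $b_0=\lfloor b/4^J\rfloor$. Since $W_{1,b_0}\ge-\ell_{b_0}$, we may start with $\eta=0$ and $Q=e^{\lambda\ell_{b_0}}\le Kb^{2\lambda}$. As $\epsilon^Jb^{2\lambda}$ is bounded, we obtain
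$$p_b(x)\le Ke^{-\lambda x}+8^J\alpha_{b_0}\le Ke^{-\lambda x}+Kb^{3\delta/2-\kappa(1-\delta)}.$$
Taking $\delta$ small gives the first bound in (5). The second follows by integrating the first, with $\lambda+1$ in place of $\lambda$. For the last claim, take $x=\ell_b$ and $\kappa'>\lambda$. ∎

### A.3. Proof of Theorem 5.1

For $\theta=(\mu,\sigma)$ define
$$g_\theta(u)=\log\sigma+\rho\Big(\frac{u-\mu}\sigma\Big)-2\log(1+u^+).$$
The last term does not depend on $\theta$. As in Huber [11], subtracting it removes the need for moment conditions on the right tail. By Lemma A.1, locally uniformly in $\theta$,
$$-K\le g_\theta(u)\le Ke^{u^-/\sigma}.\tag{6}$$

**Lemma A.4.** *Let $y_1\le\dots\le y_k$ be a deterministic triangular array whose empirical law tends to $F$ as $k\to\infty$. Put $M=\max\big(1,\max_{i\le k/2}(-y_i)/\log(k/i)\big)$. For large $k$, the likelihood $\prod_i\sigma^{-1}f((y_i-\mu)/\sigma)$ has a maximizer. For any maximizers, $\sigma/M\to1$ and $\mu/M$ is bounded. If $M\to1$, then $\mu\to0$.*

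*Proof.* Passing to subsequences, assume that $1/M\to r\in[0,1]$. Put $u_i=y_i/M$, so that the empirical law of $(u_i)$ tends to the law of $r\xi$. By equivariance it suffices to study the minimizers of $L_k(\theta)=k^{-1}\sum_ig_\theta(u_i)$. Put $L(\theta)=\mathbb Eg_\theta(r\xi)$. This function is finite and continuous by (1) and (6).

*Step 1: scales above one.* We have $u_i\ge-\log(k/i)$ for $i\le k/2$. Hence $k^{-1}\sum_ie^{\lambda u_i^-}$ is bounded for each $\lambda<1$. By (6) and uniform integrability, $L_k(\theta)\to L(\theta)$ whenever $\sigma>1$.

*Step 2: a barrier at scale one.* Suppose $r<1$. For large $k$ there is $i\le k/2$ with $u_i=-A_k$, where $A_k=\log(k/i)$. We claim that $A_k\to\infty$. Otherwise $i/k\to p\in(0,1/2]$ along a subsequence. Then $y_i\to F^{-1}(p)\ge\log p$ by (1), so $M\to1$ along it, which is a contradiction.

Lemma A.1 gives $\rho(w)\ge2\log(1+|w|)+ce^{-w}-K$ on $\mathbb R$. We keep the exponential term for the $i=ke^{-A_k}$ lowest points only, and obtain
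$$L_k(\theta)\ge\frac1k\sum_{l=1}^k\varphi_\theta(u_l)+c\exp\Big(\frac{A_k+\mu}\sigma-A_k\Big)-K,\tag{7}$$
where
$$\varphi_\theta(u)=2\log\frac{\sigma+|u-\mu|}{1+u^+}-\log\sigma.$$
If $r=1$, then (7) holds without the exponential term.

*Step 3: compactness.* Put $B=\log(2+|\mu|+\sigma)+|\log\sigma|$. From $1+u^+\le1+|\mu|+|u-\mu|$ we get $\varphi_\theta\ge-2B$ everywhere. If $|u|\le R$ and $\sigma+|u-\mu|\ge\delta$, then, with $K$ depending on $R$ and $\delta$,
$$\varphi_\theta(u)\ge2\log(2+|\mu|+\sigma)-\log\sigma-K\ge B/2-K.$$
If $r>0$, the law of $r\xi$ is continuous. We can then choose $R$ and $\delta$ so that, for large $k$ and all $\theta$, at least nine tenths of the points satisfy both conditions. Hence $L_k(\theta)\ge B/4-K$.

If $r=0$, the same holds with $R=\delta=1/2$, provided that $|\mu|\ge1$ or $\sigma\ge1/2$. For the remaining $\theta$, (7) gives
$$L_k(\theta)\ge2\log\sigma+c\exp\big((A_k/2-1)/\sigma\big)-K,$$
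which tends to infinity uniformly. Since $L_k(0,2)$ is bounded, minimizers exist for large $k$ and stay in a compact subset of $\mathbb R\times(0,\infty)$.

*Step 4: the limit.* Let minimizers $\theta_k$ converge to $\theta=(\mu,\sigma)$ along a subsequence. Fatou's lemma and (6) give $L(\theta)\le\liminf L_k(\theta_k)$. By Step 1 and the continuity of $L$,
$$L(\theta)\le L(\mu',\sigma')\qquad\text{for all }\mu'\in\mathbb R,\ \sigma'\ge1.$$
If $r>0$, then $L(\theta)-L(0,r)$ is the Kullback–Leibler divergence $\mathrm{KL}(r\xi\,\|\,\mu+\sigma\xi)$. For $r=1$ this forces $\theta=(0,1)$.

Let $r<1$. Then (7) forces $\sigma\ge1$, and it remains to exclude $\sigma>1$. If $r=0$, we would have $L(\mu/\sigma,1)=L(\theta)-\log\sigma<L(\theta)$, a contradiction.

If $0<r<1$, put $h=r(\sigma-1)/(1-r)>0$. Add an independent copy of $h\xi$ to both $r\xi$ and $\mu+\sigma\xi$. By stability, the scales become $r+h$ and $\sigma+h$. Now apply the increasing affine map that returns the first law to that of $r\xi$. The second law becomes that of $\mu'+\xi$ for some $\mu'$, because $r(\sigma+h)/(r+h)=1$. The data-processing inequality [13] gives
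$$\mathrm{KL}(r\xi\,\|\,\mu'+\xi)\le\mathrm{KL}(r\xi\,\|\,\mu+\sigma\xi).$$
The right side is finite. Equality would require the conditional laws of the input given the noisy output to coincide. Since $f>0$, the two input densities would then be equal, which is impossible as $\sigma>r$. Thus $L(\mu',1)<L(\theta)$, again a contradiction. ∎

*Proof of Theorem 5.1.* Let $\hat\theta=(\hat\mu_*,\hat\sigma_*)$ be the fit to $(\hat W_i)$, so that $\hat\sigma_*=\hat C/C$ and $\hat\mu=Cb(\ell_b+\hat\mu_*)$. By Lemma A.2(iii), we may apply Lemma A.4 along subsequences on which the empirical law converges almost surely. By (3), replacing $W_i$ with $\hat W_i$ changes $\max(1,\Lambda_n)$ by at most $\varepsilon_n/\log2$. This proves the formula for $\hat C$, and also $\hat\mu/\hat\sigma=O_P(\log b)$.

Lemma A.1(ii) gives $F^{-1}(1-u)=1/u+O(\log(1/u))$ as $u\downarrow0$. Substituting in (2), and noting that **IN** implies $b\log T/T\to0$, we find
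$$\log\hat z_T(j)=\hat\alpha^{-1}\log\big(\hat C\,T\,\hat m(j)\big)+O_P(b\log T/T).\tag{8}$$
Since $\Lambda_n\le\ell_b/\log2$, the logarithm on the right is $O_P(\log n)$. We may therefore replace $\hat\alpha$ by $\alpha$, which gives the second formula. ∎

### A.4. Proofs of Proposition 4.1 and Theorem 5.2

*Proof of Proposition 4.1.* A day is wet with probability $C>0$, which gives **RV**. Unless a spell starting at some $s\le0$ covers day $h$, the sequence $(X_t)_{t\ge h}$ coincides with a function of $(D_s,U_s)_{s\ge1}$. Therefore
$$\alpha_h\le2\sum_{s\le0}\mathbb P(D_s>h-s)=O(h^{-\kappa}).$$
The number $N_b$ of wet days in a block thus has variance $o(b^2/\log^2b)$, and $N_b=Cb+o_P(b/\log b)$. Given $N_b$, the block sum is a sum of $N_b$ independent unit Pareto variables. The classical stable limit theorem gives **ST** with $\ell_b=\log(Cb)+1-\gamma$, where $\gamma$ is Euler's constant.

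Asymptotic independence follows from $\mathbb P(X_t>x\mid X_0>x)\le x^{-\alpha}$ for $t\ne0$. For the conditions of [5], take $a_n=Cn$ and auxiliary blocks of length $r_n=\lfloor n^{1-\eta}\rfloor$, with $\eta>0$ small.

- The probability in **AC** is at most $r_n/(\epsilon a_n)\to0$.
- The sum in **CS** is dominated by $\sum_{t\le r_n}U_t^\alpha\mathbf 1(U_t^\alpha\le\epsilon a_n)$, which has mean $o(n)$ and variance at most $r_n\epsilon a_n$. By Chebyshev's inequality, the ratio in **CS** is $O(\epsilon/\delta^2)$.
- For **MX**, delete the incomplete last block and $\lfloor n^{1-2\eta}\rfloor$ terms from each block. By (4) their total is $o_P(n)$, also when the blocks are made independent. The factorization error is $O(n^{\eta-\kappa(1-2\eta)})\to0$. ∎

*Proof of Theorem 5.2.* We first show that
$$H_n:=\frac1k\sum_{i}e^{\lambda W_i^-}=O_P(1)\quad\Longrightarrow\quad\Lambda_n\le\max(1,1/\lambda)+o_P(1).\tag{9}$$
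Indeed, $(i/k)e^{-\lambda W_{(i)}}\le H_n$. For $i\le\epsilon k$, the ratios that define $\Lambda_n$ are therefore at most $\lambda^{-1}\big(1+\log H_n/\log(1/\epsilon)\big)$. For $\epsilon k\le i\le k/2$ they are at most $1+o_P(1)$, by convergence of the empirical quantiles and (1). Letting $\epsilon\downarrow0$ proves (9). The argument applies to any array whose empirical law tends to $F$.

(a) By Lemma A.3, (9) applies to every $\lambda<\kappa$. We conclude by Theorem 5.1.

(b), (c) Call block $i$ *low* if $\hat W_i\le-\frac\kappa2\log b$. By (3), (5) and Markov's inequality, the number of low blocks is $O_P(kb^{-\kappa'})$ for each $\kappa'<\kappa$, and
$$\frac1k\sum_{i\text{ not low}}e^{\hat W_i^-}=O_P(1).$$
Long blocks satisfy $k\le b^{\kappa-\eta}$ for some $\eta>0$. In that case, with probability tending to one, no block is low. In (c), with probability tending to one, all low blocks are discarded, and the empirical law of the remaining ones still tends to $F$. In both cases we apply (9) with $\lambda=1$, then Lemma A.4 and (8).

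(d) If $D_s\ge2b$ for some $s$ in block $i-1$, then block $i$ is completely dry and $W_i=-\ell_b$. These events are independent as $i$ varies, and their probability is equivalent to $2^{-1-\kappa}b^{-\kappa}$. Here $kb^{-\kappa}\to\infty$, so their number $N$ satisfies $N/(kb^{-\kappa})\to2^{-1-\kappa}$ in probability. Hence
$$\Lambda_n\ge\ell_b/\log(k/N)=1/\kappa+o_P(1).$$
Part (a) gives the matching upper bound. ∎

### A.5. Proof of Theorem 5.3

Put $a=1+(\log b)^{-1/2}$ and $G_a(w)=-\log f_a(w)-2\log(1+w^+)$. Write $L(\theta)=\mathbb Eg_\theta(\xi)$. For large $n$, the density $f_a$ belongs to the alternative, so
$$\frac{\mathrm{LR}_n}{2k}\ge\frac1k\sum_ig_{\hat\theta}(\hat W_i)-\frac1k\sum_iG_a(\hat W_i).\tag{10}$$
By Theorem 5.2(a) and Lemma A.4, $\hat\theta$ is tight in $\mathbb R\times(0,\infty)$. Fatou's lemma, as in Step 4, shows that the first average is at least $L(\hat\theta)-o_P(1)$.

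We claim that the second average is at most $L(0,1)+o_P(1)$. By Lemma A.1(iii), $G_a\to g_{(0,1)}$ locally uniformly, so only the two tails need attention.

On the right, $G_a(w)\le K+(a-1)\log(1+w)$. By (4), $\mathbb E(1+W_1^+)^{1/2}=O(\log b)$, and Jensen's inequality gives $\mathbb E\log(1+W_1^+)=O(\log\log b)$. With (3), it follows that
$$(a-1)\,\frac1k\sum_i\log(1+\hat W_i^+)=o_P(1).$$

On the left, only $0\le x\le\ell_b+1$ matters. There Lemma A.1(iii) gives $|G_a(-x)|\le K+\min(e^{2x},\beta_b)$, where
$$\beta_b=\exp\big(K\sqrt{\log b}\,\log\log b\big)=b^{o(1)}.$$
By (3) and (5), $k^{-1}\sum_iG_a(\hat W_i)^2\mathbf 1(\hat W_i<0)=O_P(1)$. By the Cauchy–Schwarz inequality, the points below $-R$ contribute negligibly when $n\to\infty$ and then $R\to\infty$. This proves the claim.

Now (10) gives $\mathrm{LR}_n/(2k)\ge L(\hat\theta)-L(0,1)-o_P(1)$. The function $L-L(0,1)$ is continuous and vanishes only at $(0,1)$. It tends to infinity outside compact sets, because the argument of Step 3 gives $L\ge B/4-K$. Its infimum $c$ over $\{|\sigma-1|\ge\epsilon\}$ is therefore positive, and the theorem follows. ∎

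### A.6. Proof of Theorem 5.4

Put $V_i=\max(W_i,-x_b)$, where the level $x_b\sim\delta\log b$ depends on the regime.

- **(I)** If $\kappa>2$, take $x_b=\ell_b$ and $\delta=1$. Then $V_i=W_i$.
- **(II)** If $k\le b^{\kappa-\eta}$ with $0<\eta<\kappa$, take $x_b=\delta\log b$ and $\delta=\eta/4$. By (5), with probability tending to one, $V_i=W_i$ for all $i\le k$.
- **(III)** In the setting of (c), take $x_b=\frac14\log b$.

In each regime $\hat\theta\to\theta_0=(0,1)$ in probability, by Theorem 5.2 and Lemma A.4. By Lemma A.3 and **SM**$(\kappa)$, we can choose $1<\lambda<\lambda'$ close to one such that
$$\sup_b\mathbb Ee^{2\lambda'V_1^-}<\infty,\qquad e^{2\lambda x_b}\sum_{l=1}^k\alpha_{lb}\to0,\qquad\frac1k\sum_ie^{\lambda'W_i^-}=O_P(1).\tag{11}$$

*Linearization.* With $z=(w-\mu)/\sigma$, the score is
$$\psi_\theta(w)=-\nabla_\theta g_\theta(w)=\sigma^{-1}\big(\rho'(z),\ z\rho'(z)-1\big).$$
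By Lemma A.1, for $\theta$ in a small closed disc $\mathcal U$ around $\theta_0$,
$$|g_\theta|+|\psi_\theta|+|\nabla_\theta\psi_\theta|+(1+w^+)|\partial_w\psi_\theta|\le Ke^{\lambda w^-}.\tag{12}$$
These bounds and Lemma A.1 justify the usual identities $\mathbb E\psi_{\theta_0}(\xi)=0$ and $\mathrm{Cov}\,\psi_{\theta_0}(\xi)=-\mathbb E\nabla_\theta\psi_{\theta_0}(\xi)=I$. The matrix $I$ is invertible because the two coordinates of the score are linearly independent.

Let $\theta_b=(\mu_b,\sigma_b)$ minimize $\mathbb Eg_\theta(V_1)$ over $\mathcal U$. By (11) and (12), this function converges to $L$ uniformly on $\mathcal U$. Hence $\theta_b\to\theta_0$, and $\mathbb E\psi_{\theta_b}(V_1)=0$ for large $b$.

Expand the likelihood equation around $\theta_b$. By Lemma A.2, (11) and (12), the empirical Hessian of $g_\theta$ tends to $I$ in probability, uniformly on shrinking neighbourhoods of $\theta_0$. By (3), (11) and (12), replacing $\hat W_i$ with $W_i$ in the mean score costs $O_P(\varepsilon_n)=o_P(k^{-1/2})$. Therefore
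$$\hat\theta-\theta_b=(I^{-1}+o_P(1))\Big(\frac1k\sum_i\psi_{\theta_b}(V_i)+\Delta+o_P(k^{-1/2})\Big),\tag{13}$$
where $\Delta=k^{-1}\sum_i\big(\psi_{\theta_b}(W_i)-\psi_{\theta_b}(V_i)\big)$.

*Normality of the score.* Let $h_b\to h$ locally uniformly, with $h$ continuous and $|h_b(w)|\le Ke^{\lambda w^-}$. Uniformly over nonempty $E\subset\{1,\dots,k\}$,
$$\mathrm{Var}\Big(\sum_{i\in E}h_b(V_i)\Big)=|E|\,\big(\mathrm{Var}\,h(\xi)+o(1)\big).\tag{14}$$
Indeed, the variances converge and the lag-one covariances vanish, by Lemma A.2(i) and the first bound in (11). The covariances at larger lags sum to $o(1)$, by the second bound in (11).

Take for $h_b$ a linear combination of the coordinates of $\psi_{\theta_b}$, and clip it to $[-R,R]$. By (14), the part removed contributes a variance that vanishes when $n\to\infty$ and then $R\to\infty$.

For the clipped and centered variables we use Bernstein's blocks. Form groups of $p=\lfloor k^{1/2-\epsilon}\rfloor$ indices, separated by gaps of $q=\lfloor k^{1/2-2\epsilon}\rfloor$ indices. By (14), the gaps and the incomplete last group are negligible. For small $\epsilon$ we have $(k/p)\alpha_{qb}\to0$. This follows from $\kappa>1$ in (I) and (III), and from $k\alpha_b\to0$ in (II). The groups may thus be treated as independent. Their sums are $o(\sqrt k)$ in supremum norm, so Lindeberg's theorem applies, with the variance given by (14). In all three regimes we obtain
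$$k^{-1/2}\sum_i\psi_{\theta_b}(V_i)\xrightarrow{d}\mathcal N(0,I).\tag{15}$$

*Proof of (a).* In (I) and (II), $\Delta=0$ with probability tending to one. The claim follows from (13) and (15), with $C_b=C\sigma_b$.

*Proof of (b).* Let $F_b$ be the distribution function of $V_1$. Expanding $\mathbb E\psi_{\theta_b}(V_1)=0$ around $\theta_0$ and integrating by parts gives
$$\theta_b-\theta_0=-(I^{-1}+o(1))\int\partial_w\psi_{\theta_0}(w)\,\big(F_b(w)-F(w)\big)\,dw.$$
By Lemma A.1(ii), $\partial_w\psi_{\theta_0}=(\rho'',\rho'+w\rho'')$ is integrable on $[0,\infty)$. That half-line therefore contributes $O(b^{-\tau})$.

At $w=-x\le0$ the same function is $O((1+x)e^x)$. For $x\le x_b$ and any $\Gamma>0$, (1) and (5) give
$$|F_b-F|(-x)\le K\min(b^{-\tau},e^{-\Gamma x})+Kb^{-\kappa'}.$$
For $x>x_b$ the difference is $F(-x)$, and by (1) this range contributes less than any power of $1/b$. Taking $\Gamma$ large, we get
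$$\theta_b-\theta_0=O(b^{-\tau'}+b^{\delta-\kappa'})\qquad\text{for all }\tau'<\tau,\ \kappa'<\kappa.$$
In (I) we may take $\delta-\kappa'<-1\le-\tau$. In (II) we may take $\delta-\kappa'<-\kappa/2$, and $k\le b^\kappa$. In both cases $\theta_b-\theta_0=o(k^{-1/2})$.

*Proof of (c).* Here $k\sim b^\kappa$. By Lemma A.1(i), uniformly for $w\le-x_b$, the two coordinates of $\partial_w\psi_{\theta_b}(w)$ are equivalent to $e^{-z-1}$ and $ze^{-z-1}$. Hence $\Delta_2\ge0$ and $|\Delta_1|\le o(1)\Delta_2$. By (13) and (15),
$$\hat C/C-\sigma_b=(v+o_P(1))\,\Delta_2+O_P(k^{-1/2}).\tag{16}$$

By the count in the proof of Theorem 5.2(d), a completely dry block occurs with probability bounded away from zero. On that event $k\Delta_2\ge b^{1-o(1)}$, so
$$\sqrt k\,\Delta_2\ge b^{1-\kappa/2-o(1)}\to\infty.$$
In view of (16), it remains to show that $\mathbb P(\Delta=0)$ is also bounded away from zero. Tightness would then force $\sqrt k\,(c_n/C-\sigma_b)$ to be bounded, and the event of a dry block would contradict it.

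Put $h=\lfloor b/16\rfloor$, and let $\tilde X$ be the series obtained by deleting all spells longer than $h$. Then $\tilde X_t\ge X_t$. The two series agree on $\{1,\dots,n\}$ if $D_s\le h$ for $1\le s\le n$ and no earlier spell covers day one. This event has probability at least
$$C\big(1-(h+2)^{-1-\kappa}\big)^n\to C\exp(-16^{1+\kappa})>0.$$

Each block contains sixteen consecutive sub-blocks of length $h$. Call a sub-block *bad* if its sum of $\tilde X_t^\alpha$ is at most $Ch(\ell_h-\frac18\log b)$. By (5) and $\tilde X\ge X$, this has probability $O(b^{-\kappa'})$. Non-adjacent sub-blocks of $\tilde X$ are independent, and any three sub-blocks include two non-adjacent ones. So a block has three or more bad sub-blocks with probability $O(b^{-2\kappa'})$, which is $o(1/k)$ for $\kappa'>\kappa/2$.

A block with at most two bad sub-blocks has sum at least $(\frac{49}{64}+o(1))\,Cb\log b$. Since $\frac{49}{64}>\frac34$, its centered value exceeds $-\frac14\log b$ for large $b$. Thus, with probability tending to one, no block of $\tilde X$ falls below $-x_b$. It follows that $\liminf\mathbb P(\Delta=0)>0$. ∎
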